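# On approximating the volume radius of a polytope, with and without Langevin sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sampling and integration in $\mathbb R^p$ when the tolerated error, in Kullback–Leibler divergence or in the logarithm of the volume, is $\varepsilon p$. Our main result is a deterministic algorithm that approximates $\mathrm{Vol}(K)^{1/p}$ within a factor $1+\varepsilon$ for every full-dimensional polytope $K$ given by $N$ rational inequalities. For fixed $\varepsilon$, it runs in polynomial time if $N=O(p)$, and in quasi-polynomial time for arbitrary $N$ and for projections of such polytopes. To our knowledge, earlier deterministic algorithms needed exponential time for this task. The algorithm solves one convex relaxation of the search for a map that sends a Gaussian vector into $K$. We then allow randomness and analyze a proximal Langevin algorithm preconditioned by Hessians. Given a $\nu$-self-concordant barrier of a convex body and its minimizer, this algorithm samples at the above accuracy and estimates $\mathrm{Vol}(K)^{1/p}$ in $\sqrt\nu\,\mathrm{poly}(\varepsilon^{-1},\log\nu)$ expected Newton steps.

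## 1. Introduction

A sampling algorithm for a density $\pi\propto e^{-f}$ on $\mathbb R^p$ is a map that turns independent Gaussian variables into a vector whose law is close to $\pi$. The usual way to build such a map is to discretize a diffusion. Dalalyan and Riou-Durand (2018) take this point of view for smooth and strongly convex $f$. They show that, when the Hessian is Lipschitz, a discretization of the kinetic Langevin diffusion that uses it needs about $\sqrt{p/\epsilon}$ steps to reach Wasserstein error $\epsilon$. Their bound is polynomial in the condition number, and it remains of order $\sqrt p$ however coarse the required precision.

The present work drops smoothness and strong convexity, and asks what becomes possible at a fixed error per coordinate, that is, when we want a law $\mu$ with $\mathrm{KL}(\mu\|\pi)\le\varepsilon p$. This precision has a geometric meaning. If $\pi$ is uniform on a convex body $K$, $\mu$ is supported on $K$, and $h$ denotes differential entropy, then
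$$\mathrm{KL}(\mu\|\pi)=\log\mathrm{Vol}(K)-h(\mu).$$
The matching integration problem is therefore to approximate the *volume radius* $\mathrm{Vol}(K)^{1/p}$ within a factor $1+\varepsilon$.

This is a standard example of the power of Monte Carlo methods. With a membership oracle, random walks solve it in polynomial time (Dyer, Frieze and Kannan, 1991), while deterministic algorithms need exponentially many queries (Bárány and Füredi, 1988). The lower bound does not apply to explicit polytopes. Yet we know of no earlier subexponential deterministic algorithm, even for polytopes with $3p$ facets. We address three questions.

- **Q1.** Can one optimize over the sampling map directly, and so compute the volume radius of a polytope without random numbers?
- **Q2.** If random numbers are allowed, can Hessians remove the dimension and the polynomial dependence on conditioning from the number of implicit Langevin steps?
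- **Q3.** Is the total cost then comparable to that of optimizing a linear function over the body?

Section 2 answers Q1 and contains the main result. Sections 3 and 4 answer Q2 and Q3. Proofs are given in Sections 7–9. None of the results gives a polynomial-time deterministic $(1+\varepsilon)$-approximation of the volume itself.

Throughout, $Z$ is a standard Gaussian vector, $|\cdot|$ is the Euclidean or Hilbert–Schmidt norm, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_r$ is the Gaussian $L^r$ norm. We write $a_\pm=\max(\pm a,0)$. The letter $C$ and the symbol $\lesssim$ refer to universal constants.

## 2. A deterministic algorithm for the volume radius

Let
$$\widehat K=\{w\in\mathbb R^{p+p'}:\ s_j(w):=b_j-\langle a_j,w\rangle\ge0,\ j=1,\dots,N\}$$
be bounded with nonempty interior, where the $a_j\ne0$ and $b_j$ are rational. Let $K$ be its projection on the first $p$ coordinates. When $p'=0$, $K$ is a polytope given by its inequalities.

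**Theorem 1.** *There is a deterministic algorithm that, given these data and a rational $\varepsilon\in(0,1/2]$, computes $\mathrm{Vol}(K)^{1/p}$ within a factor $1+\varepsilon$. Its running time is polynomial in the bit length of the input and in $(p+1)^D$, where*
$$D\le C\varepsilon^{-3/2}\log^6\frac{N}{\varepsilon p}\quad\text{if }p'=0,\qquad D\le C\varepsilon^{-3/2}\log^6\frac N\varepsilon\quad\text{in general.}$$

For $p'=0$ and $N=O(p)$, this is a polynomial-time approximation scheme. The quasi-polynomial bound also covers polytopes given by their vertices and zonotopes, which are projections of simplices and cubes. The precision may depend on $p$. For example, if the input has size polynomial in $p$, the choice $\varepsilon\asymp p^{-2/5}$ gives the volume within a factor $\exp(p^{3/5})$ in time $\exp(p^{3/5}\,\mathrm{polylog}\,p)$.

The theorem extends to normalizing constants of piecewise linear potentials $f(x)=\min\{\langle c,(x,y)\rangle:(x,y)\in\widehat K\}$. It applies to the sets $K_t=\{f\le\min f+t\}$, $t>0$, and
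$$\int e^{-f}=e^{-\min f}\int_0^\infty e^{-t}\,\mathrm{Vol}(K_t)\,dt.$$
Here $\mathrm{Vol}(K_t)$ is nondecreasing and $t^{-p}\mathrm{Vol}(K_t)$ is nonincreasing. A geometric grid of ratio $1+\varepsilon$ on $[\varepsilon,(p+1)/\varepsilon]$ thus gives $\log\int e^{-f}$ within $O(\varepsilon p)$.

We now describe the algorithm. Call a map $T$ on $\mathbb R^p$ *triangular* if, for $i\le p$, its coordinate $T_i$ depends only on $z_1,\dots,z_i$. If $T:\mathbb R^p\to K$ is triangular and $\partial_iT_i>0$, then
$$h(T(Z))=h(Z)+\sum_{i=1}^p\mathbf E\log\partial_iT_i(Z)\le\log\mathrm{Vol}(K).\tag{1}$$
Equality holds for the Knothe map to the uniform law. Maximizing (1) is an infinite-dimensional convex problem, which we relax.

Let $\mathcal P_D$ be the space of polynomials on $\mathbb R^p$ of degree at most $D$, with the Gaussian inner product. For $s\in L^2$, define the symmetric operator $\mathbf M(s)$ on $\mathcal P_D$ by $\langle q,\mathbf M(s)q\rangle=\mathbf E[sq^2]$. Set
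$$\delta=\frac\varepsilon{16},\qquad B=\begin{cases}4,&p'=0,\\ N/\delta,&p'>0,\end{cases}\qquad \kappa=\frac{\delta^3p^2}{3BN^2},\qquad D=\big\lceil C_0\,\delta^{-3/2}\log^6(\kappa^{-2})\big\rceil,$$
where $C_0$ is the constant of Lemma 1 below. The unknowns are:

- a triangular polynomial map $P:\mathbb R^p\to\mathbb R^{p+p'}$ of degree at most $2D+1$;
- a $(p+p')\times p$ matrix $L$ whose top $p\times p$ block is lower triangular, with diagonal entries $\ell_i>0$.

Write $\sigma_j=s_j\circ P$, $\bar\sigma_j=\mathbf E\sigma_j$ and $u_i=\partial_iP_i$. The algorithm maximizes
$$\Psi(P,L)=h(Z)+\sum_{i=1}^p\big\langle1,\log\mathbf M(u_i+\kappa\ell_i)\,1\big\rangle$$
subject to the following constraints, for all $j\le N$ and $i\le p$:
$$\mathbf M(\sigma_j)\succeq0,\quad\|\sigma_j\|_2\le B\bar\sigma_j,\quad|L^\top a_j|\le B\bar\sigma_j,\qquad\mathbf M(u_i)\succeq0,\quad\|u_i\|_2\le B\ell_i.\tag{2}$$
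The constraints are convex, and $\Psi$ is concave because the matrix logarithm is operator concave.

**Proposition 1.** *The supremum $\Psi^*$ of this program satisfies $-2\delta p\le\Psi^*-\log\mathrm{Vol}(K)\le7\delta p$.*

The difficulty is that $\mathbf M(s)\succeq0$ does not imply $s\ge0$. We show that it nearly does after a little noise is added. Let $U_\theta g(z)=\mathbf Eg(\theta z+\sqrt{1-\theta^2}Z)$ be the Ornstein–Uhlenbeck operator.

**Lemma 1.** *There is a universal $C_0$ with the following property. Let $0<\eta\le\delta\le1/2$, and let $g\ge0$ satisfy $\|g\|_2\le1$. Then there is a polynomial $q$ of degree at most $C_0\delta^{-3/2}\log^6(1/\eta)$ such that*
$$\big\|q-\sqrt{U_{1-\delta}g}\big\|_4\le\eta,\qquad\text{and hence}\qquad\|q^2-U_{1-\delta}g\|_2\le3\eta.$$

The degree is independent of the dimension and polylogarithmic in the precision. By duality, $U_{1-\delta}P$ then almost satisfies the true constraints, while the noise costs only $O(\delta p)$ in (1).

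## 3. A proximal Langevin algorithm preconditioned by Hessians

Let $f:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ be closed and convex, and let $\pi\propto e^{-f}$. We assume that, for a known $R\ge1$,
$$f(x)\le\min f+p\quad\text{for }|x|\le\sqrt p,\qquad\int|x|^2\,d\pi\le R^2p.\tag{A}$$
If $mI\preceq\nabla^2f\preceq MI$, this holds with $R^2=M/m$ after centering at the minimizer and rescaling.

The algorithm moves $n\ge4$ particles and leaves their common translation to an optimizer. Let $\Pi$ be the orthogonal projection of $(\mathbb R^p)^n$ onto $\mathcal E=\{v:\sum_iv_i=0\}$. Matrices of size $p\times p$ act on each particle separately. For invertible $S$, $\tau>0$ and $y\in\mathcal E$, put
$$g_{S,\tau}(y)=\min_{x\in(\mathbb R^p)^n}\Big\{\sum_{i=1}^nf(x_i)+\frac1{2\tau}|S^{-1}\Pi x-y|^2\Big\}.\tag{3}$$
The Hessian of $g_{S,1}$ exists almost everywhere on $\mathcal E$. Extend it by zero on $\mathcal E^\perp$, and let $J_S(y)$ be the sum of its $n$ diagonal blocks divided by $n-1$.

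Set $\zeta=(nR)^{-25}$ and $\beta=1/(nR^2)$. A *call* returns a point whose value in (3) is within $\zeta p$ of the minimum. If $\tau=1$, it also returns a positive semidefinite matrix within $\zeta$ of $J_S(y)$ in operator norm. For smooth $f$ this matrix is computed from $n$ Hessians of $f$; see (12). The algorithm has three stages.

1. **Preconditioning.** Start from $S_0=n^{-2}I$. For $0\le k<n^2$, let $\widehat J_k$ be the average of the matrices returned by $n^4$ calls with $S=S_k$, $\tau=1$ and independent standard Gaussian $y\in\mathcal E$. Let $Q_k$ be the spectral projector of $\widehat J_k+\beta S_k^\top S_k$ for the interval $[0,1/n]$, and set $S_{k+1}=S_k(I+Q_k/n)$. At the end, draw $S$ uniformly from $S_0,\dots,S_{n^2-1}$.

2. **Langevin steps.** Set $\tau=n^{-2}$ and $\hat w_0=0$. For $1\le k\le n^8$, let $\hat y_k=\hat w_{k-1}+\sqrt{2\tau}\,\xi_k$, where the $\xi_k$ are independent standard Gaussians in $\mathcal E$. Let $\hat x^k$ be the point returned by the call $(S,\tau,\hat y_k)$, and set $\hat w_k=S^{-1}\Pi\hat x^k$.

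3. **Output.** Draw $k$ and $i$ uniformly and return $\vartheta=(1-1/n)(\hat x_i^k+\eta_i)$. The $\eta_i$ are independent $\mathcal N(0,n^{-4}I)$ vectors conditioned on $|\eta_i|\le\sqrt p/n$.

**Theorem 2.** *Under (A), the algorithm makes at most $2n^8$ calls, and*
$$\mathrm{KL}\big(\mathrm{law}(\vartheta)\,\|\,\pi\big)\le C\,\frac{\log^2(nR)}n\,p.$$

Error $\varepsilon p$ therefore costs $\mathrm{poly}(\varepsilon^{-1},\log R)$ convex programs in any dimension. The first stage enlarges the step in the directions where the averaged Hessian is below $1/n$. The resulting curvature is small enough to control the bias, and large enough in most directions to control the mixing time.

## 4. Sampling and volume at the cost of an interior-point method

By a *Newton step* we mean one evaluation of the gradient and Hessian of a barrier, together with a bounded number of products, inversions and eigendecompositions of $p\times p$ matrices, in exact arithmetic.

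**Theorem 3.** *Let $K\subset\mathbb R^p$ be a convex body with a $\nu$-self-concordant barrier whose minimizer is given, and let $\varepsilon\in(0,1/2]$. Each of the following tasks can be done in at most $\sqrt\nu\,(\varepsilon^{-1}\log(3\nu))^C$ Newton steps in expectation:*

1. *drawing a point whose law has Kullback–Leibler divergence at most $\varepsilon p$ from the uniform law on $K$;*
2. *computing $\mathrm{Vol}(K)^{1/p}$ within a factor $1+\varepsilon$ with probability at least $3/4$.*

For fixed $\varepsilon$, this matches up to logarithms the classical $\sqrt\nu$ bound for linear optimization over $K$. One can take $\nu=N$ for a polytope with $N$ facets, or for a body defined by an $N\times N$ linear matrix inequality.

## 5. Related work

For general convex bodies, Dadush and Vempala (2013) and Dadush (2015) approximate the volume deterministically within $(1+\varepsilon)^p$ in time $(1/\varepsilon)^{O(p)}$. For polytopes with $N$ facets, Barvinok and Rudelson (2021) give an efficiently computable estimate within a factor $C^{N-p}$. When $N-p$ is proportional to $p$, this determines the volume radius up to a fixed constant, which Theorem 1 replaces by $1+\varepsilon$. Finer deterministic approximations exist for special families (Bencs and Regts, 2024). Henrion, Lasserre and Savorgnan (2009) study a different semidefinite hierarchy for volumes, whose unknown is a measure rather than a map.

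Several ingredients of Theorem 1 come from earlier work. The concavity of (1) is the mechanism behind displacement convexity (McCann, 1997). Optimizing over polynomial transport maps was proposed by El Moselhy and Marzouk (2012). Testing nonnegativity through $\mathbf M(s)$ is due to Lasserre (2011). Approximation by low-degree squares, in a weaker sense than in Lemma 1, is central to Lee, Raghavendra and Steurer (2015). Our proof of that lemma starts from the usual hypercontractive proof of the level-$k$ inequalities. It ends with a conformal mapping argument of the kind used by Eskenazis and Ivanisvili (2020).

Randomized algorithms reach much finer precision than we do, at a higher cost in the dimension. The barrier-based sampler of Gatmiry, Kelner and Vempala (2023) takes $\widetilde O(N^{1/3}p^{4/3})$ steps. See also Jia et al. (2020) and Gu et al. (2026). For smooth strongly convex potentials, the bounds of Dalalyan and Riou-Durand have been much improved (Chen et al., 2026; OpenAI, 2026). Those results depend polynomially on the condition number or assume it bounded. The one-step inequality (10) below follows Bernton (2018) and Durmus, Majewski and Miasojedow (2019).

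## 6. Conclusion

At a fixed error per coordinate, the three questions have positive answers. The table gives the costs for fixed $\varepsilon$.

| Question | Input | Method | Cost |
|---|---|---|---|
| Q1 | polytope with $O(p)$ inequalities | deterministic | polynomial time |
| Q1 | any polytope, or a projection of one | deterministic | quasi-polynomial time |
| Q2 | log-concave density under (A) | randomized | $\mathrm{polylog}\,R$ calls to (3) |
| Q3 | body with a barrier and its minimizer | randomized | $\widetilde O(\sqrt\nu)$ Newton steps |

The exponents are large, and the algorithms are not meant for practical use. We do not know whether Theorem 1 can be made polynomial for all $N$.

## 7. Proofs for the deterministic algorithm

### 7.1. Proof of Lemma 1

Let $\mathcal L$ be the operator that multiplies Hermite polynomials of degree $j$ by $j$, so that $U_\theta=\theta^{\mathcal L}$. We use three dimension-free facts.

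- *Hypercontractivity.* A polynomial $q$ of degree $j$ satisfies $\|q\|_r\le(r-1)^{j/2}\|q\|_2$ for $r\ge2$.
- *Meyer's inequality.* $\|\mathcal LF\|_4\le C(\|F\|_4+\|\nabla^2F\|_4)$ (Nualart, 2006, Section 1.5). This extends to tensor-valued $F$ by pairing with an independent Gaussian tensor.
- *Complex hypercontractivity.* $U_w$ is a contraction of $L^4$ for every complex $w$ with $|\arg\frac{1+w}{1-w}|\le\pi/3$ (Weissler, 1979).

We may assume $g\ne0$. Put $\theta=1-\delta$, $G=U_\theta g>0$, $G_2=U_\theta(g^2)\ge G^2$ and $F=\sqrt G$. Note that $\|F\|_4\le1$.

**Step 1: derivatives of $F$.** Gaussian integration by parts gives
$$\nabla^iG(z)=\Big(\frac{\theta}{\sqrt{1-\theta^2}}\Big)^i\,\mathbf E\big[g(\theta z+\sqrt{1-\theta^2}Z)\,H_i(Z)\big],$$
where $H_i$ is the Hermite tensor. The pairing of $H_i$ with a unit tensor has $L^2$ norm at most $\sqrt{i!}$. Apply Hölder's inequality with exponent $r\ge2$ on this factor, and interpolate the conjugate norm of the other factor between $L^1$ and $L^2$. Since $1-\theta^2\ge\delta$, we get pointwise
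$$|\nabla^iG|\le\sqrt{i!}\,(r/\delta)^{i/2}\,G\,(G_2/G^2)^{1/r}.$$

Fix $j\ge1$ and take $r=4j$. Faà di Bruno's formula, with the sum running over partitions $\mathcal A$ of $\{1,\dots,j\}$, gives
$$|\nabla^jF|\le\sqrt G\sum_{\mathcal A}|\mathcal A|!\prod_{I\in\mathcal A}\frac{|\nabla^{|I|}G|}G\le j!\,2^j\,(4j/\delta)^{j/2}\,G_2^{1/4}.$$
Here we used $|\mathcal A|\le j$ and $\sum_{\mathcal A}|\mathcal A|!\prod_I|I|!=j!\,2^{j-1}$. Let $k=\lceil\log_2(2/\eta)\rceil$ and $A^2=128k^3/\delta$. Since $\mathbf EG_2\le1$,
$$\|\nabla^jF\|_4\le A^j\qquad(0\le j\le2k).$$

**Step 2: smoothing.** Meyer's inequality and the identity $\nabla^j\mathcal L=(\mathcal L+j)\nabla^j$ give
$$\|\nabla^j\mathcal L^{i+1}F\|_4\le C\|\nabla^{j+2}\mathcal L^iF\|_4+(C+j)\|\nabla^j\mathcal L^iF\|_4.$$
By induction, $\|\nabla^j\mathcal L^iF\|_4\le(C_1A^2)^iA^j$ whenever $j+2i\le2k$, with $C_1=2C+1$. Set $t=1/(2C_1A^2)$ and $\rho=e^{-t}$. Since $I-U_\rho=\int_0^te^{-s\mathcal L}\mathcal L\,ds$,
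$$\|(I-U_\rho)^kF\|_4\le t^k\|\mathcal L^kF\|_4\le\eta/2.$$
Expanding the power shows that $F-(I-U_\rho)^kF=U_\rho F_1$ with $\|F_1\|_4\le2^k$.

**Step 3: truncation in $L^4$.** Define $\psi$ on the unit disk by $\frac{1+\psi(w)}{1-\psi(w)}=\big(\frac{1+w}{1-w}\big)^{2/3}$. The function
$$w\mapsto U_{\psi(w)}F_1=\sum_{i\ge0}q_iw^i$$
is holomorphic with values in $L^4$ and bounded by $2^k$. Hence $\|q_i\|_4\le2^k$. Since $\psi(0)=0$, the coefficient $q_i$ is a real combination of the Hermite components of $F_1$ of degree at most $i$.

The point $w_0=\psi^{-1}(\rho)\in(0,1)$ satisfies $1-w_0\ge\tanh(t/2)^{3/2}$. The polynomial $q=\sum_{i\le D}q_iw_0^i$ is within $2^kw_0^D/(1-w_0)$ of $U_\rho F_1$. This is at most $\eta/2$ for some
$$D\lesssim t^{-3/2}\big(k+\log(1/t)\big)\lesssim\delta^{-3/2}k^{11/2}.$$
Finally, $\|q^2-F^2\|_2\le\|q-F\|_4\|q+F\|_4\le3\eta$. ∎

### 7.2. Two auxiliary lemmas

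Write $U=U_{1-\delta}$. If $\mathbf M(u)\succeq0$ and $t>0$, then
$$\mathcal R_u(t):=\langle1,\mathbf M(u+t)^{-1}1\rangle=\max_{q\in\mathcal P_D}\big\{2\mathbf Eq-\mathbf E[(u+t)q^2]\big\}.\tag{4}$$
For any integrable $v\ge0$ and any $c>0$, the integral representation of the logarithm gives
$$\langle1,\log\mathbf M(u+c)\,1\rangle-\mathbf E\log(v+c)=\int_c^\infty\Big(\mathbf E\frac1{v+t}-\mathcal R_u(t)\Big)dt.\tag{5}$$

**Lemma 2.** *Suppose that $\mathbf M(u)\succeq0$. Then $\|(Uu)_-\|_2\le3\kappa^2\|u\|_2$. If moreover $\|u\|_2\le B\ell$ with $\ell>0$, then*
$$\langle1,\log\mathbf M(u+\kappa\ell)\,1\rangle\le\mathbf E\log\big((Uu)_++\kappa\ell\big)+\delta.$$

*Proof.* For the first claim, assume $(Uu)_-\neq0$. Apply Lemma 1 with $\eta=\kappa^2$ to $g=(Uu)_-/\|(Uu)_-\|_2$. Since $U$ is self-adjoint,
$$-\|(Uu)_-\|_2=\mathbf E[u\,Ug]\ge\mathbf E[uq^2]-3\kappa^2\|u\|_2\ge-3\kappa^2\|u\|_2.$$

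For the second claim, rescale so that $\ell=1$. Let $w=1/((Uu)_++t)$, and apply Lemma 1 with $\eta=\kappa^2$ to $g=(tw)^2\le1$. Jensen's inequality gives $\mathbf Eq\ge\mathbf E\sqrt{Ug}-\kappa^2\ge t\,\mathbf Ew-\kappa^2$. Also,
$$\mathbf E[(u+t)Ug]=t^2\,\mathbf E[(Uu+t)w^2]\le t^2\,\mathbf Ew.$$
Testing (4) with $q/t$ therefore yields
$$\mathbf Ew-\mathcal R_u(t)\le5\kappa^2/t+3B\kappa^2/t^2.$$
Testing with the constant $1/t$ yields $\mathbf Ew-\mathcal R_u(t)\le B/t^2$. Use the first bound on $[\kappa,1/\kappa]$ and the second beyond. The integral in (5), with $v=(Uu)_+$, is then at most $10\kappa^2\log(1/\kappa)+4B\kappa\le5B\kappa\le\delta$. ∎

The next lemma avoids a union bound over the constraints. This is why $D$ depends on $N/p$ rather than on $N$ when $p'=0$.

**Lemma 3.** *Let $\bar w\in\widehat K$ and $\alpha=(\delta p/N)^2$. Let $W$ be a random vector such that $\mathbf E[s_j(W)_-]\le\delta\alpha\,s_j(\bar w)$ for all $j$. If the vector $X$ of its first $p$ coordinates has finite entropy, then $h(X)\le\log\mathrm{Vol}(K)+4\delta p$.*

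*Proof.* For $e\in\mathbb R^N$, let $K(e)$ be the projection of $\{w:s_j(w)+e_j\ge0\text{ for all }j\}$, and let $v(e)=\log\mathrm{Vol}\,K(e)$. This function is nondecreasing, finite near $0$, and concave by the Brunn–Minkowski inequality. It thus has a supergradient $\omega\ge0$ at $0$.

Put $\bar s_j=s_j(\bar w)$. For $|t|<1$, the set $K(t\bar s)$ is a translate of $(1+t)K$. Hence $p\log(1+t)\le t\langle\omega,\bar s\rangle$ for both signs of $t$, and so $\langle\omega,\bar s\rangle=p$.

Let $k_j=\lfloor s_j(W)_-/(\delta\bar s_j)\rfloor$, with $k_j=0$ if $\bar s_j=0$. Then $\mathbf Ek_j\le\alpha$. Comparison with a geometric law bounds the Shannon entropy of $k_j$ by $\log(1+\alpha)+\alpha\log(1+1/\alpha)\le2\sqrt\alpha$. Given all the $k_j$, the vector $X$ lies in $K(e)$ with $e_j=\delta\bar s_j(k_j+1)$. Therefore
$$h(X)\le2N\sqrt\alpha+\mathbf Ev(e)\le2\delta p+v(0)+\delta(1+\alpha)\langle\omega,\bar s\rangle\le v(0)+4\delta p.\qquad∎$$

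### 7.3. Proof of Proposition 1

**Upper bound.** Let $(P,L)$ be feasible and let $\theta=1-\delta$. We correct $UP$ to make it increasing. Define $r_i(z_1,\dots,z_i)$ by
$$\partial_ir_i=\theta\big((Uu_i)_-/\ell_i+\kappa\big),\qquad\mathbf E[r_i(Z)\mid Z_1,\dots,Z_{i-1}]=0.$$
The $r_i$ are martingale differences, hence orthogonal. The one-dimensional Gaussian Poincaré inequality and Lemma 2 give $\|r_i\|_2\le3B\kappa^2+\kappa\le2\kappa$.

The map $T=UP+Lr$ is triangular. Since $\partial_iU=\theta U\partial_i$,
$$\partial_iT_i=\theta\big((Uu_i)_++\kappa\ell_i\big)\ge\theta\kappa\ell_i>0.$$
Let $W=T(Z)$, and let $X$ be its first $p$ coordinates. The identity in (1) and Lemma 2 give
$$h(X)\ge\Psi(P,L)+p\log\theta-\delta p\ge\Psi(P,L)-3\delta p.$$

Set $\bar w=\mathbf EP$. Then $s_j(\bar w)=\bar\sigma_j\ge0$, so $\bar w\in\widehat K$. We have $s_j\circ T=U\sigma_j-\langle L^\top a_j,r\rangle$. By (2), Lemma 2 and orthogonality,
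$$\mathbf E[s_j(W)_-]\le3\kappa^2B\bar\sigma_j+2\kappa B\bar\sigma_j\le3B\kappa\bar\sigma_j=\delta\alpha\bar\sigma_j.$$
Lemma 3 now gives $\Psi(P,L)\le\log\mathrm{Vol}(K)+7\delta p$.

**Lower bound.** We first choose a random point $W\in\widehat K$ with $\|s_j(W)\|_2\le B\,\mathbf Es_j(W)$ for all $j$.

- If $p'=0$, take $W$ uniform on $K$. Each $s_j(W)$ is nonnegative and log-concave, so its second moment is at most twice its squared mean.
- If $p'>0$, lift a uniform point of $K$ to a point $W_0\in\widehat K$ by a measurable section. Let $w_c$ be the average of $N$ points that maximize $s_1,\dots,s_N$ on $\widehat K$. Take $W=(1-\delta)W_0+\delta w_c$. Then $\frac\delta N\max_{\widehat K}s_j\le s_j(W)\le\max_{\widehat K}s_j$.

In both cases $W$ is a function of its first $p$ coordinates $X$. The vector $X$ is uniform on a convex body, and $h(X)\ge\log\mathrm{Vol}(K)-2\delta p$. Write $W=T(Z)$, where the first $p$ coordinates of $T$ form the Knothe map of $X$.

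Let $\mathrm{Cov}(X)=\Gamma\Gamma^\top$ be the Cholesky factorization, and set $L=\mathrm{Cov}(W,X)\Gamma^{-\top}$. The top block of $L$ is $\Gamma$, and Bessel's inequality gives $|L^\top a_j|\le\|s_j(W)\|_2$. The number $\ell_i^2$ is the residual variance of the linear regression of $X_i$ on $X_1,\dots,X_{i-1}$. Hence $\ell_i^2\ge\mathbf E\varsigma_i^2$, where $\varsigma_i^2$ is the conditional variance of $X_i$ given these coordinates.

A log-concave law on $\mathbb R$ with variance $\varsigma^2$ and distribution function $F$ has density at least $\min(F,1-F)/(\sqrt3\,\varsigma)$ (Bobkov, 1999, Proposition 4.1). Apply this to the conditional laws. The Gaussian hazard rate at $|z|$ is at most $1+|z|$, so
$$0<\partial_iT_i\le\sqrt3\,\varsigma_i(1+|z_i|),\qquad\|\partial_iT_i\|_2\le4\ell_i.$$

Let $P$ be the Hermite truncation of $T$ at degree $2D+1$. It is triangular, and $u_i$ is the truncation of $\partial_iT_i$ at degree $2D$. These truncations preserve means and the operators $\mathbf M$, and they do not increase $L^2$ norms. Thus (2) holds.

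Maximizing pointwise in (4) gives $\mathcal R_{u_i}(t)\le\mathbf E(\partial_iT_i+t)^{-1}$. By (5) with $v=\partial_iT_i$,
$$\Psi(P,L)\ge h(Z)+\sum_i\mathbf E\log\partial_iT_i=h(X).\qquad∎$$

### 7.4. Proof of Theorem 1

It suffices to compute $\Psi^*$ within $\delta$, because $8\delta=\varepsilon/2$ and $e^{\varepsilon/2}<1+\varepsilon$. Below, "poly" means polynomial in the input length and in $(p+1)^D$.

The program has poly variables and constraints of poly size. Since $\mathbf EP\in\widehat K$ and the $a_j$ span the space, (2) bounds all variables by $2^{\rm poly}$. Take a rational interior point $w_0$ of $\widehat K$ of polynomial length, and a small $t=2^{-\rm poly}$. Then $P(z)=w_0+t(z,0)$, $L=t(I,0)^\top$ is the center of a feasible ball of radius $2^{-\rm poly}$.

The value of $\Psi$ at this point is at least $\Psi^*-\mathrm{poly}$. Mixing it with a nearly optimal point shows that we may impose $\ell_i\ge2^{-\rm poly}$ at a cost of at most $\delta/2$. On the resulting set, $\Psi$ is concave and $2^{\rm poly}$-Lipschitz. The objective and the constraints can be evaluated to poly bits in poly time from Gaussian moments. The ellipsoid method (Grötschel, Lovász and Schrijver, 1988) therefore computes the value in poly time. ∎

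## 8. Proof of Theorem 2

Normalize $\min f=0$. Write $d=(n-1)p$, $\Lambda=\log(nR)$ and $\mathcal F(\mu)=\int f\,d\mu-h(\mu)$, so that $\mathrm{KL}(\mu\|\pi)=\mathcal F(\mu)-\mathcal F(\pi)$. In this section $Z$ is standard Gaussian in $\mathcal E$.

On $\mathcal E$, define $\bar f(v)=\min_c\sum_if(v_i+c)$ and $V(w)=\bar f(Sw)$. The function $V$ is closed, convex and nonnegative, $V(0)=0$, and $g_{S,\tau}$ is its Moreau envelope. For $g=g_{S,1}$ we have $0\preceq\nabla^2g\preceq I$ and $\frac12|\nabla g|^2\le g\le V$. Set
$$G(S)=\mathbf Eg(Z),\qquad J(S)=\mathbf EJ_S(Z),\qquad\Delta(S)=\mathrm{tr}\big(I-nJ(S)-n\beta S^\top S\big)_+.$$

The functions $V$ and $g$ are invariant under permutations of the particles, and $0$ is the only invariant vector of $\mathcal E$. Hence $\mathbf E\nabla g(Z)=0$. The matrix $\mathbf E\nabla^2g(Z)$ has equal diagonal blocks and equal off-diagonal blocks, and it vanishes on $\mathcal E^\perp$. It therefore acts on $\mathcal E$ as $J(S)$.

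**Lemma 4.** *The first stage gives $n^{-4}I\preceq SS^\top\preceq4\beta^{-1}I$ and $\mathbf E[G(S)+n\Delta(S)]\lesssim\Lambda p$.*

*Proof.* We have $\beta\|S_kQ_k\|^2\le1/n$ and
$$S_{k+1}S_{k+1}^\top=S_kS_k^\top+(2/n+1/n^2)S_kQ_kS_k^\top.$$
The matrix bounds follow for all $k\le n^2$. Comparing determinants then gives $\sum_k\mathrm{tr}\,Q_k\lesssim n\Lambda p$. Since $0\preceq J_S(y)\preceq I$, the errors $e_k=\sqrt p\,|\widehat J_k-J(S_k)|$ satisfy $\mathbf Ee_k\le2p/n^2$.

By (A) and convexity, $\bar f(v)\le p$ for $|v|\le\sqrt p/n$. In the Moreau envelope for $S_0$, choose $w=Z$ if $|Z|\le n\sqrt p$, and $w=0$ otherwise. This gives $G(S_0)\le p+\mathbf E|Z|^4/(2n^2p)\le3p$.

Because $(I+Q_k/n)^{-1}$ is a contraction, $g_{S_{k+1},1}(y)\le g_{S_k,1}(y+Q_ky/n)$. Smoothness and Gaussian integration by parts yield
$$G(S_{k+1})-G(S_k)\le\mathrm{tr}(J(S_k)Q_k)+\frac{\mathrm{tr}\,Q_k}{2n}\le\frac{2\,\mathrm{tr}\,Q_k}n+e_k.$$
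Summing gives $\mathbf EG(S_k)\lesssim\Lambda p$. Finally, $I-Q_k\preceq n(\widehat J_k+\beta S_k^\top S_k)$ implies $\Delta(S_k)\le\mathrm{tr}\,Q_k+ne_k$. Average this over $k$. ∎

From now on we condition on $S$ and omit it from $G$, $J$ and $\Delta$. Let
$$\Phi(\lambda)=\min_{\mathrm{law}(w)}\Big\{\mathbf E\big[V(w)+\tfrac\beta2|Sw|^2+\tfrac\lambda2|w|^2\big]-h(w)\Big\},$$
and let $\rho_\lambda$ be the minimizing Gibbs law on $\mathcal E$.

**Lemma 5.** *We have $\Phi(n^{-6})\le n\mathcal F(\pi)+(n-1)\log\det S+C\Lambda(p+G+n\Delta)$.*

*Proof.* Let $\lambda_0=n^{-6}R^{-2}$. Test $\Phi(\lambda_0)$ with $w=S^{-1}\Pi X$, where $X\sim\pi^{\otimes n}$. Both quadratic terms are at most $p/2$, and $\mathbf EV(w)\le n\int f\,d\pi$. The component of $X$ in $\mathcal E^\perp$ has the covariance of $\pi$, so $h(\Pi X)\ge nh(\pi)-C\Lambda p$. Thus
$$\Phi(\lambda_0)\le n\mathcal F(\pi)+(n-1)\log\det S+C\Lambda p.\tag{6}$$

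It remains to bound $\Phi'(\lambda)=\frac12\mathbf E|w|^2$ for $w\sim\rho_\lambda$. Comparing $w$ with $tw$ as $t\uparrow1$, and using $V(tw)\le tV(w)$, gives
$$\mathbf E\big[V(w)+\beta|Sw|^2\big]\le d.\tag{7}$$
The law $\rho_\lambda$ is $\lambda$-strongly log-concave. By Caffarelli's (2000) contraction theorem, it is the law of $b(Z)/\sqrt\lambda$ for a gradient map $b$ with $0\preceq\nabla b\preceq I$. By symmetry $\mathbf Eb=0$. Writing $\mathbf B=\mathbf E\nabla b$, the Poincaré inequality gives $\lambda\mathbf E|w|^2=\mathbf E|b|^2\le\mathrm{tr}\,\mathbf B$.

Let $Z'$ be a standard Gaussian vector with correlation $1/n$ to $Z$. Convexity gives $\langle\nabla g(Z),w\rangle\le V(w)+\langle\nabla g(Z),Z\rangle$ for every $w$. With (7), this yields $\mathbf E\langle\nabla g(Z),b(Z')\rangle\le2d\sqrt\lambda$. In the Hermite expansion of the left side, the term of degree one is $n^{-1}\mathrm{tr}(J\mathbf B)$. The remaining terms total at most $n^{-2}\|\nabla g\|_2\|b\|_2$ in absolute value. Hence
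$$n\,\mathrm{tr}(J\mathbf B)\le2n^2d\sqrt\lambda+\sqrt{2G\,\mathrm{tr}\,\mathbf B}.\tag{8}$$
By (7) and Lemma 4, we also have $\beta\,\mathrm{tr}(S^\top S\mathbf B)=\beta\,\mathbf E\langle Sb(Z),SZ\rangle\le2d\sqrt\lambda$.

Since $0\preceq\mathbf B\preceq I$, the definition of $\Delta$ gives $\mathrm{tr}\,\mathbf B\le n\Delta+n\,\mathrm{tr}((J+\beta S^\top S)\mathbf B)$. Combining these bounds,
$$\mathrm{tr}\,\mathbf B\le2n\Delta+2G+8n^2d\sqrt\lambda.\tag{9}$$
Integrating $\Phi'\le\mathrm{tr}\,\mathbf B/(2\lambda)$ from $\lambda_0$ to $n^{-6}$ adds at most $2(n\Delta+G)\log R+8p$ to (6). ∎

Consider now the second stage with exact minimizers and the same $\xi_k$. Denote its iterates by $y_k$ and $w_k$. Put $u=g_{S,\tau}$, $r_k=y_k-w_k=\tau\nabla u(y_k)$ and $a_k=\mathbf E\,\mathrm{tr}(\tau\nabla^2u(y_k))$. We write $\mathrm{avg}$ for the average over $1\le k\le n^8$.

**Lemma 6.** *We have $\mathrm{avg}[\mathbf Eu(y_k)-h(y_k)]\le\Phi(n^{-6})$, $\mathrm{avg}\,a_k\le3G+2p$, and $\mathbf E|r_k|^2\le2n^7p$.*

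*Proof.* Let $\rho=\rho_{n^{-6}}$. The evolution variational inequality for the heat flow (Durmus, Majewski and Miasojedow, 2019) states that
$$W_2^2(y_k,\rho)-W_2^2(w_{k-1},\rho)\le2\tau\big(h(y_k)-h(\rho)\big).$$
Strong convexity gives $2\tau V(w)+|w-y_k|^2\ge2\tau u(y_k)+|w-w_k|^2$ for all $w$. Integrate this against an optimal coupling of $\rho$ and $y_k$, and add the two inequalities:
$$\mathbf Eu(y_k)-h(y_k)\le\int V\,d\rho-h(\rho)+\frac{W_2^2(w_{k-1},\rho)-W_2^2(w_k,\rho)}{2\tau}.\tag{10}$$
The first claim follows by telescoping, since $w_0=0$ and $\tau n^8=n^6$.

Next, $r_k/\tau\in\partial V(w_k)$, so $\langle r_k,w_k\rangle\ge0$. Moreover,
$$\mathbf E\big[|w_k|^2+2\langle r_k,w_k\rangle+|r_k|^2\big]=\mathbf E|w_{k-1}|^2+2\tau d.$$
This proves the third claim and shows that $\mathrm{avg}\,\mathbf E\langle r_k,w_k\rangle\le\tau d$.

Write $\xi_k=q_k+\nabla g(\xi_k)$, where the proximal point $q_k$ satisfies $V(q_k)\le g(\xi_k)$. By convexity, $\mathbf E\langle r_k,q_k-w_k\rangle\le\tau G$. Given $w_{k-1}$, the vector $\nabla g(\xi_k)$ is centered. The conditional Poincaré inequality for $r_k$ therefore gives $\mathbf E\langle r_k,\nabla g(\xi_k)\rangle\le\sqrt{2\tau a_k}\sqrt{2G}$. Integrating by parts,
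$$\sqrt{2\tau}\,a_k=\mathbf E\langle r_k,\xi_k\rangle\le\mathbf E\langle r_k,w_k\rangle+\tau G+\sqrt{2\tau}\,(a_k/2+G).$$
Averaging proves the second claim. ∎

**Energy of the output.** By strong convexity, each inexact call moves the proximal point by at most $\sqrt{2\tau\zeta p}$. Proximal maps are nonexpansive, so $|\hat w_k-w_k|$ and $|\hat y_k-y_k|$ are at most $n^7\sqrt{2\zeta p}$. Let $\vartheta^k_i=(1-1/n)(\hat x_i^k+\eta_i)$. Using (A), the $\tau^{-1}$-smoothness of $u$ and the bound on $\mathbf E|r_k|^2$,
$$\sum_i\mathbf Ef(\vartheta_i^k)\le\sum_i\mathbf Ef(\hat x_i^k)+p\le\mathbf Eu(\hat y_k)+2p\le\mathbf Eu(y_k)+Cp.\tag{11}$$

**Entropy of the output.** Set $t=n^{-6}/R$ and $v=S(w_k+tr_k)$. The map $y\mapsto y-(1-t)\tau\nabla u(y)$ is bi-Lipschitz, and $\log(1-(1-t)s)\ge s\log t$ for $s\in[0,1]$. Hence
$$h(v)\ge h(y_k)+(n-1)\log\det S-a_k\log(1/t).$$
Lemmas 4 and 6, with the bound on $|\hat w_k-w_k|$, also give $n^4\,\mathbf E|v-\Pi\hat x^k|^2\lesssim p$.

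The noise $\eta=(\eta_1,\dots,\eta_n)$ is independent of $(v,\hat x^k)$. By data processing for the mutual information $\mathcal I$,
$$h(\hat x^k+\eta)\ge h(\eta)+\mathcal I(v;\hat x^k+\eta)\ge h(\eta)+h(v)-h(v-\Pi\hat x^k-\Pi\eta).$$
Let $c_n=\frac12\log(2\pi n^{-4})$. Each conditioning event in the definition of $\eta$ has probability at least $1-n^{-2}$, so
$$h(\eta)\ge np\,c_n+\tfrac12n^4\,\mathbf E|\eta|^2-1.$$
Since $\eta$ is centered, comparison with $\mathcal N(0,n^{-4}I)$ on $\mathcal E$ gives
$$h(v-\Pi\hat x^k-\Pi\eta)\le d\,c_n+\tfrac12n^4\,\mathbf E|\eta|^2+Cp.$$
As $np-d=p$, subadditivity of entropy yields
$$\sum_ih(\vartheta_i^k)\ge h(y_k)+(n-1)\log\det S-C\Lambda(p+a_k).$$

Combine this with (11), Lemmas 5 and 6, and the convexity of $\mathcal F$. We obtain
$$n\,\mathrm{KL}\big(\mathrm{law}(\vartheta\mid S)\,\|\,\pi\big)\lesssim\Lambda(p+G+n\Delta).$$
Averaging over $S$ and applying Lemma 4 completes the proof. ∎

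## 9. Proof of Theorem 3

We obtain errors $O(\varepsilon p)$, which suffices after rescaling $\varepsilon$. Let $\varphi$ be the barrier. Choose affine coordinates in which its minimizer is $0$ and $\nabla^2\varphi(0)=I/(4p)$, and normalize $\varphi(0)=0$. Standard properties of barriers (Nesterov and Nemirovskii, 1994) give:

- $\varphi(x)\le1$ for $|x|\le\sqrt p$;
- $|x|\le R_0\sqrt p$ on $K$, where $R_0=8\nu$;
- $\varphi((1-\varepsilon)x)\le\nu\log(1/\varepsilon)$ on $K$.

Let $\gamma=\varepsilon^2p/\nu$ and $f_\lambda=\gamma\varphi+\lambda|x|^2/2$ for $0\le\lambda\le\varepsilon^{-2}$. Denote by $\pi_\lambda$ the corresponding law and by $\mathcal Z(\lambda)$ its normalizing constant. In the variable $x/\varepsilon$, each $f_\lambda$ satisfies (A) with $R=R_0/\varepsilon$.

**Sampling.** Integrating over $(1-\varepsilon)K$ shows that
$$e^{-3\varepsilon p}\,\mathrm{Vol}(K)\le\mathcal Z(0)\le\mathrm{Vol}(K).$$
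Since $\varphi\ge0$, the divergence of any law from the uniform law exceeds its divergence from $\pi_0$ by at most $3\varepsilon p$. It remains to apply Theorem 2 to $f_0$.

**Volume.** Put $\lambda_-=\varepsilon/R_0^2$, $\lambda_+=\varepsilon^{-2}$ and $l=\log(\lambda_+/\lambda_-)$. Then $\log\mathcal Z(\lambda_-)$ is within $\varepsilon p$ of $\log\mathcal Z(0)$. Markov's inequality gives
$$(1-\varepsilon^2)e^{-\gamma}\le(2\pi\varepsilon^2)^{-p/2}\mathcal Z(\lambda_+)\le1.$$
We therefore only need to estimate
$$\log\mathcal Z(\lambda_-)-\log\mathcal Z(\lambda_+)=\tfrac l2\,\mathbf E\big[\lambda|X|^2\big],$$
where $\log\lambda$ is uniform on $[\log\lambda_-,\log\lambda_+]$ and $X\sim\pi_\lambda$.

The law $\pi_\lambda$ is $\lambda$-strongly log-concave with mode $0$. Given $\lambda$, the variable $\lambda|X|^2$ thus has mean at most $p$ and variance at most $4p$. Let $\alpha=\varepsilon/l$, and use Theorem 2 to draw $\widehat X$ with divergence at most $\alpha^2p$ from $\pi_\lambda$. Talagrand's inequality gives a coupling with $\lambda\mathbf E|\widehat X-X|^2\le2\alpha^2p$. Hence $\mathbf E\big|\lambda|\widehat X|^2-\lambda|X|^2\big|\lesssim\alpha p$. Averaging $\lceil\alpha^{-2}\rceil$ independent draws estimates $\log\mathrm{Vol}(K)$ with mean absolute error $O(\varepsilon p)$, and Markov's inequality gives the stated probability.

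**Cost of a call.** In both tasks, $n$ and the number of calls are polynomial in $\varepsilon^{-1}\log(3\nu)$. After division by $\gamma$, problem (3) is to minimize $\sum_i\varphi(x_i)+q(x)/\gamma$, where $q$ is a convex quadratic. The first term is an $n\nu$-self-concordant barrier with minimizer $0$.

Short-step path following for a quadratic objective (Nesterov and Nemirovskii, 1994, Chapter 3) reaches the region of quadratic convergence in
$$O\big(\sqrt{n\nu}\,\log(2+|\nabla q(0)|_*/\gamma)\big)$$
iterations, where $|\cdot|_*$ is the dual local norm at $0$. By Lemma 4 and the moment bounds of Section 8, $\mathbf E|\nabla q(0)|_*\le(n/\varepsilon)^Cp$. The expected logarithm is thus $O(\log(n\nu/\varepsilon))$. Another $O(\log\log(1/\zeta))$ iterations bring the local distance to the minimizer below $\zeta/10$. The objective gap in (3) is then at most $\zeta p$.

For $\tau=1$, differentiating the optimality condition of (3) gives
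$$\nabla^2g_{S,1}=\Pi-\Pi(\mathbf H+\Pi)^{-1}\Pi,\qquad\mathbf H=\mathrm{diag}\big(S^\top\nabla^2f(x_i)S\big),\tag{12}$$
where $x$ is the minimizer. By self-concordance, using the computed point changes $\mathbf H$ by a factor within $1\pm\zeta/3$ in the semidefinite order. Since $0\preceq\Pi(\mathbf H+\Pi)^{-1}\Pi\preceq\Pi$, the computed version of (12) is positive semidefinite and within $\zeta$ of the exact one. The same then holds for $J_S(y)$.

Each iteration amounts to $\mathrm{poly}(n)$ Newton steps on $p\times p$ blocks, and the theorem follows. ∎
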